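# Optimal Confidence Penalties for Lifelong Hyper-Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong agent must certify its future return from one trajectory of a changing environment. Liotet et al. (2022) do this with a lower confidence bound built on the Rényi divergence of order 2, but their penalty does not vanish as data accumulate. We determine the smallest possible penalty, up to absolute constants, for every fixed sequence of hyper-policies, every mixing time and every convex symmetric model of drift. It is attained by an importance sampling estimator whose look-back window depends on the sampled policy. Under Lipschitz drift $L\to0$ and mixing time $m$, the optimal penalty per step has order $(L(m+d_{3/2})\log(1/\delta))^{1/3}$, where $d_{3/2}$ is the exponentiated Rényi divergence of order $3/2$ between the future and past hyper-policies. For stateless environments we also find the exact constant. Weighting schemes that forget all policies at the same speed must pay for order 2, and can converge at a polynomially slower rate.

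## 1 Introduction

In lifelong reinforcement learning there are no resets, and the environment changes while the agent learns. Old samples are therefore biased, but they may be the only evidence about a policy that is rarely played. A confidence bound on future performance has to weigh these two effects.

The POLIS algorithm of Liotet et al. (2022) draws policy parameters from a time-dependent hyper-policy and forms an importance sampling objective $\overline J$. For rewards in $[-1,1]$, their Theorem 1 states that, with probability at least $1-\delta$,

$$
\mathbb E[\overline J]\ \ge\ \overline J-\sqrt{\tfrac{1-\delta}{\delta}\,2\big(C_\gamma(\alpha)^2+C_\omega B\big)}. \tag{1}
$$

Here $C_\omega$ is the effective window length and $B$ is built from Rényi divergences of order 2 (Section 2). For $\delta\le1/5$, this penalty is at least as long as the whole range of $\mathbb E[\overline J]$, whatever the window. The bias relative to the true future return must still be added.

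In this paper, we replace (1) with a bound that is optimal up to absolute constants.

- After introducing models of drift and mixing (Section 3), we construct an estimator and a confidence bound for the true future return (Section 4). Applied instead to the left-hand side of (1), the result gives the penalty $12\sqrt{(m+1)B\log(1/\delta)}$, where $m$ is the mixing time. The factor $C_\omega$ disappears.
- We prove a matching lower bound for every sequence of hyper-policies, against all procedures that see the full trajectory (Section 5.1).
- We evaluate the optimal penalty (Section 5.2). When the $k$-th time differences of the mean rewards are bounded, the relevant Rényi order is $(2k+1)/(k+1)$. In the Lipschitz model of Liotet et al. this is $3/2$, and no tuning of their exponential weights attains it.

Section 6 discusses earlier work. Appendix A contains the proofs.

## 2 Preliminaries

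**Lifelong interaction.** The agent acts in a Markov decision process (MDP) whose transitions and rewards may depend on time. At step $t$ it draws $\theta_t\sim\nu_t$ independently of the past, applies the policy $\pi_{\theta_t}$ in state $x_t$, and receives a reward $r_t$, scaled to lie in $[-1,1]$. As in (1), the densities $\nu_t=\nu_\rho(\cdot|t)$ are known and fixed in advance. The states then form a Markov chain.

Steps $1,\dots,T$ are observed. The index $s$ always ranges over $T+1,\dots,T+\beta$. For a discount $\gamma\in[0,1]$, write $\gamma_s=\gamma^{s-T-1}$, $C_\gamma(n)=\sum_{i=0}^{n-1}\gamma^i$ and $\Gamma=C_\gamma(\beta)$. With $f_t(\theta)=\mathbb E[r_t\mid\theta_t=\theta]$, the *$\beta$-step ahead expected return* is

$$
J(f)=\sum_s\gamma_s\,\mathbb E[r_s]=\sum_s\gamma_s\int\nu_s f_s .
$$

Throughout, $\ell=\log(1/\delta)$.

**Rényi divergence.** For $p>1$, let $d_p(P\|Q)=\big(\mathbb E_Q[(dP/dQ)^p]\big)^{1/(p-1)}$, with $d_p=\infty$ unless $P\ll Q$. If $q=p/(p-1)$ and $u\ge0$, Hölder's inequality gives

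$$
\mathbb E_P[u]\le\big(d_p(P\|Q)\,\mathbb E_Q[u^q]\big)^{1/q}. \tag{2}
$$

**The POLIS objective.** Fix a window length $\alpha\le T$ and $\omega\in(0,1]$. In this paragraph, $t$ and $i$ range over the last $\alpha$ observed steps. Let $C_\omega=\sum_t\omega^{T-t}$ and $\psi=\sum_s\gamma_s\nu_s$. Then $\overline J=\sum_th_t(\theta_t)r_t$, where

$$
h_t=\omega^{T-t}\Big(\frac{\psi}{\sum_i\omega^{T-i}\nu_i}+\frac{\gamma^{t-T+\alpha-1}}{C_\omega}\Big),
\qquad
B=\Big(\sum_s\gamma_s\Big(\sum_t\frac{\omega^{T-t}}{d_2(\nu_s\|\nu_t)}\Big)^{-1/2}\Big)^2 .
$$

Lemma 3 of Liotet et al. states that

$$
\int\frac{\psi^2}{\sum_t\omega^{T-t}\nu_t}\le B. \tag{3}
$$

Since $d_2\ge1$, we have $C_\omega B\ge\Gamma^2$. For $\delta\le1/5$, the penalty in (1) is therefore at least $2(1+\Gamma)$, while $|\mathbb E[\overline J]|\le1+\Gamma$.

## 3 Drift and Mixing

**Assumption 1 (Drift Model).** For every $\theta$, the vector $(f_1(\theta),\dots,f_{T+\beta}(\theta))$ lies in a known closed convex set $K\subseteq[-1,1]^{T+\beta}$ with $K=-K$.

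Let $\mathcal F$ be the set of measurable $f$ with this property. Our main example is $K_k(L)$, the set of sequences in $[-1,1]$ whose $k$-th differences are at most $L$ in absolute value. The case $K_1(L)$ is the smoothness assumption of Liotet et al., in the form used in their bias proof. Bounded total variation and approximate periodicity are also covered. The full cube imposes no restriction.

The function $f_t$ averages over $x_t$, so the model must also cover changes in the state distribution, including those caused by the hyper-policy. We place no separate smoothness or overlap condition on $(\nu_t)$.

**Assumption 2 (Mixing Time).** There is a known integer $m\ge1$ such that, for all $t\le T-m$ and all states $x,x'$, the laws of $x_{t+m}$ given $x_t=x$ and given $x_t=x'$ are within $1/2$ in total variation.

This holds vacuously for $m=T$. Taking $m=T$ and the full cube thus recovers the hypotheses of (1).

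## 4 Lifelong Evaluation via Policy-Dependent Forgetting

We define the estimator (Section 4.1), bound its bias (Section 4.2) and its fluctuations (Section 4.3), and then derive the confidence bound (Section 4.4).

### 4.1 Return Estimation

Split $\{1,\dots,T\}$ into consecutive blocks $b$ of length $m$, counting back from $T$. Only the earliest block may be shorter. Give each block a number $c_b\in[0,1]$. Whenever $t$ and $b$ appear together, $b$ is the block containing $t$. Define

$$
I(f,c)=\sum_bc_b^2+\sum_{t\le T}\int\nu_t\,(|f_t|-c_b)_+^2,
\qquad
\Omega(\ell)=\sup\{J(f):f\in\mathcal F,\ I(f,c)\le\ell\text{ for some }c\}.
$$

The quantity $I$ measures how visible $f$ is in the data. In each block, a signal of size $c_b$ can be hidden in the state at cost $c_b^2$, and the remainder must be hidden in the reward noise. So $\Omega(\ell)$ measures how large a future return can go undetected.

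For $\lambda>0$, let $(f^\star,c)$ attain

$$
M_\lambda=\max_{f\in\mathcal F,\ c}\Big\{J(f)-\frac{I(f,c)}{2\lambda}\Big\}. \tag{4}
$$

This concave program does not involve the data. For fixed $c$, it separates over $\theta$. Our estimator is

$$
\widehat J_\lambda=\frac1\lambda\sum_{t\le T}g_t(\theta_t)\,r_t,
\qquad
g_t=\operatorname{sign}(f_t^\star)\,(|f^\star_t|-c_b)_+ .
$$

**The Lipschitz case.** Let $K=K_1(L)$ and $u=|f_T|$. Every $f\in\mathcal F$ satisfies

$$
|f_t|\ge(u-L(T-t))_+\quad(t\le T),\qquad f_s\le\min\{1,u+L(s-T)\}.
$$

The right-hand sides themselves form an element of $\mathcal F$, so we may take $f^\star$ of this form. Then

$$
g_t(\theta)=\big(u(\theta)-L(T-t)-c_b\big)_+ .
$$

Wherever $u(\theta)+L\beta<1$, optimality in $u(\theta)$ reads $\sum_t\nu_t(\theta)g_t(\theta)=\lambda\psi(\theta)$. There, the weight of $r_t$ is $g_t\psi/\sum_ig_i\nu_i$, evaluated at $\theta_t$. This is the POLIS importance weight with $\omega^{T-t}$ replaced by a kernel that depends on $\theta$. Under-sampled policies receive longer windows.

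### 4.2 Bias Analysis

Write $I^\star=I(f^\star,c)$.

**Lemma 1.** *The maximum in (4) is attained, and $c_b=\sum_{t\in b}\int\nu_t|g_t|$ for every block. Under Assumption 1,*

$$
\big|\mathbb E[\widehat J_\lambda]-J(f)\big|\le M_\lambda-\frac{I^\star}{2\lambda}.
$$

Thus $c_b/\lambda$ is the expected absolute weight placed on block $b$. The term $\sum_bc_b^2$ discourages concentrating weight on a few strongly dependent steps.

### 4.3 Deviation Analysis

**Lemma 2.** *Under Assumption 2, the variable $S=\lambda(\widehat J_\lambda-\mathbb E[\widehat J_\lambda])$ satisfies $\mathbb E[e^{\pm S/3}]\le e^{I^\star}$.*

No moment condition on the importance ratios is needed, because $|g_t|\le1$.

### 4.4 Surrogate Objective

**Theorem 1.** *Let $\delta\in(0,1)$, $\lambda>0$ and $\Omega_\lambda=M_\lambda+\ell/(2\lambda)$. Under Assumptions 1 and 2, each of the inequalities*

$$
J(f)\ \ge\ \widehat J_\lambda-6\,\Omega_\lambda,
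\qquad
J(f)\ \le\ \widehat J_\lambda+6\,\Omega_\lambda
$$

*holds with probability at least $1-\delta$. Moreover, $\inf_{\lambda>0}\Omega_\lambda=\Omega(\ell)$.*

The surrogate objective is $\widehat J_\lambda-6\Omega_\lambda$. Consider $N$ candidate future hyper-policies $\rho$ that share the same past and satisfy Assumption 1, and take $\ell=\log(2N/\delta)$. By a union bound, with probability at least $1-\delta$ the maximizer of the surrogate has return at least $\max_\rho\{J(\rho)-12\Omega_\lambda(\rho)\}$.

The proofs of Theorem 1 and of Theorem 2 below use only that the target has the form $\sum_t\int\nu_th_tf_t$ with each $\nu_th_t$ integrable. They therefore also apply to $\mathbb E[\overline J]$, which gives a direct comparison with (1).

**Corollary 1.** *Let $B<\infty$. Take $\mathbb E[\overline J]$ as the target in (4), let $K$ be the full cube, and set $\lambda=\sqrt{\ell/(4(m+1)B)}$. Under Assumption 2 alone, with probability at least $1-\delta$,*

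$$
\mathbb E[\overline J]\ \ge\ \widehat J_\lambda-12\sqrt{(m+1)B\log(1/\delta)} .
$$

For the future return, $\Omega$ can be bounded by pairwise divergences of any order. These have closed forms for Gaussian hyper-policies.

**Lemma 3.** *Let $K=K_1(L)$ and $p>1$. Then*

$$
\Omega(\ell)\le\sum_s\gamma_s\Big[L(s-T)+\int_0^1\min\Big\{1,\frac{\ell}{N_s(v)}\Big\}^{1-1/p}dv\Big],
\qquad
N_s(v)=\sum_{t\le T}\frac{(v-L(T-t))_+^2}{m+d_p(\nu_s\|\nu_t)} .
$$

*If $p>3/2$, $T\ge1/L$ and all these divergences are at most $D$, each integral is at most $\frac{3(p-1)}{2p-3}\big(3L(m+D)\ell\big)^{1/3}$.*

## 5 Optimality

### 5.1 A Matching Lower Bound

Let $W^\star$ be the infimum of all $W$ for which some statistic $\widetilde J$ satisfies

$$
\Pr(J<\widetilde J-W)\le\delta\qquad\text{and}\qquad\Pr(J>\widetilde J+W)\le\delta
$$

for every MDP and policy class obeying Assumptions 1 and 2. The statistic may use all states, parameters, actions and rewards up to time $T$. The second condition prevents a procedure from concealing its penalty inside $\widetilde J$.

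**Theorem 2.** *For every $(\nu_t)$, $K$, $m$, $T$, $\beta$, $\gamma$ and every $\delta\le1/8$,*

$$
\tfrac18\,\Omega(\ell)\ \le\ W^\star\ \le\ 6\,\Omega(\ell).
$$

*The lower bound already holds for MDPs with two states.*

If $m=T$, there is a single block, and $c=1$ gives $\Omega(\ell)=\sup_{\mathcal F}J$. So without mixing, no procedure beats the trivial bound by more than a constant factor.

### 5.2 The Order of the Divergence

In this subsection, $\nu_t=Q$ for $t\le T$ and $\nu_s=P$ for $s>T$, with $P\ll Q$. We fix $P,Q,m,\beta,\gamma$ and $\delta\le1/8$, take $K=K_k(L)$, and let $L\to0$ with $T\ge kL^{-1/k}$.

**Theorem 3.** *Let $p=(2k+1)/(k+1)$.*

*(a) If $d_p(P\|Q)<\infty$, then for all sufficiently small $L$,*

$$
W^\star\asymp\Gamma\,L^{\frac1{2k+1}}\Big(\big(m+d_p(P\|Q)\big)\log\tfrac1\delta\Big)^{\frac k{2k+1}},
$$

*with constants depending only on $k$. If $d_p(P\|Q)=\infty$, then $W^\star/L^{1/(2k+1)}\to\infty$.*

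*(b) Let $k=1$ and $d_{3/2}(P\|Q)<\infty$, and restrict the definition of $W^\star$ to MDPs with one state. With $z$ the upper $\delta$-quantile of $\mathcal N(0,1)$,*

$$
W^\star=(1+o(1))\,\Gamma\,\big(3Lz^2\,d_{3/2}(P\|Q)\big)^{1/3}.
$$

The order is always below 2, and it approaches 2 as the drift becomes smoother. The mixing time and the divergence enter as a sum. Dependence between steps therefore costs only a constant factor as long as $m\le d_p$.

Call an estimator *separable* if it has the form $\Gamma\sum_ta_t\phi(\theta_t)r_t$, for deterministic real numbers $a_t$ and a function $\phi$, both allowed to depend on $L$. In the present setting this class contains the POLIS estimator of the future return, sliding windows, and ordinary least-squares forecasts of importance-weighted rewards. It also contains their versions with clipped or smoothed ratios.

**Proposition 1.** *Let $k=1$, and let $\Gamma\varepsilon$ be the worst-case root mean squared error of a separable estimator over one-state MDPs satisfying Assumption 1. Then*

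$$
\liminf_{L\to0}\ \varepsilon/L^{1/3}\ \ge\ \big(d_2(P\|Q)/16\big)^{1/3}.
$$

*If $Q=\mathcal N(0,1)$ and $P=\mathcal N(0,\sigma^2)$ with $\sigma^2>2$, then $\varepsilon\ge L^{1/(1+\sigma^2)+o(1)}$.*

By comparison, Theorem 1 holds for all $\delta$ at a fixed $\lambda$, so a suitable $\widehat J_\lambda$ has root mean squared error $O(\Omega(1))$. For $2<\sigma^2<3$, the divergence $d_{3/2}$ is finite and this error is $O(\Gamma L^{1/3})$. Every separable estimator is then polynomially slower, and the penalty in (1) is infinite. For unit-variance Gaussians whose means differ by $\Delta$, the gap is at least of order $(d_2/d_{3/2})^{1/3}=e^{\Delta^2/12}$.

## 6 Related Works

Penalties based on $d_2$ were used in policy optimization by Metelli et al. (2018), on whom Liotet et al. (2022) build. In stationary problems with independent samples, logarithmic dependence on $1/\delta$ is obtained by truncation (Papini et al. 2019), power-mean corrections (Metelli, Russo, and Restelli 2021) or logarithmic smoothing (Sakhi et al. 2024). Corollary 1 is a single-trajectory counterpart of these bounds. The second moment of the ratio also governs the stationary minimax risk (Wang, Agarwal, and Dudík 2017). Theorem 3 shows that this is no longer so under drift.

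For non-stationary evaluation, Jagerman, Markov, and de Rijke (2019) analyze sliding windows and exponential decay, and Chandak et al. (2020) forecast importance sampling estimates by regression. Proposition 1 applies to the first two estimators and to the ordinary least-squares forecast. Shimizu et al. (2025) exploit recurring temporal structure. The exponent $1/3$ is familiar from drifting bandits (Besbes, Gur, and Zeevi 2014). Hu and Wager (2023) study a different single-trajectory problem, in which the environment is stationary and changes in the state distribution are corrected by products of ratios.

Deriving a linear estimator from a least favorable pair of models is a classical method, developed by Donoho (1994) and extended to one-sided intervals by Armstrong and Kolesár (2018). Our bias argument and the use of $z$ in Theorem 3(b) follow it. Juditsky and Nemirovski (2009) prove near-optimality of affine estimators for several models with independent observations, which essentially covers Theorem 2 for one state and finitely many policies. The martingale argument for the states in Lemma 2 is standard (see Paulin 2015). To our knowledge, the new elements are the block functional $I$, which makes the method tight for dependent trajectories with arbitrary hyper-policies, and the results of Section 5.2.

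## 7 Conclusion

We identified the optimal confidence penalty for the future return of a hyper-policy, up to absolute constants. Under Lipschitz drift it is governed by the Rényi divergence of order $3/2$, and it is attained by forgetting different policies at different speeds.

The drift model and the mixing time must be known. As in (1), the past hyper-policies are fixed in advance, so retraining during the observed period is not covered. We have not evaluated the estimator empirically.

## Appendix A. Proofs and Derivations

We use three classical facts.

- *Hoeffding's lemma.* A centered variable $X$ with values in an interval of length $a$ satisfies $\mathbb E e^{\eta X}\le e^{\eta^2a^2/8}$.
- *Bretagnolle–Huber inequality.* The two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$.
- *Lindeberg's bound.* Let $X_j$ be independent and centered, and let $Z$ be centered Gaussian with the variance of $\sum_jX_j$. Then $|\mathbb E\chi(\sum_jX_j)-\mathbb E\chi(Z)|\le\|\chi'''\|_\infty\sum_j\mathbb E|X_j|^3$ for smooth $\chi$.

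### A.1 Proof of Lemma 1

View $\mathcal F$ as a subset of $L^2(\sum_{t\le T+\beta}\nu_t)^{T+\beta}$. It is closed, bounded and convex. The objective in (4) is continuous on the feasible set, and it is concave because $(y,c)\mapsto(|y|-c)_+^2$ is convex. By weak compactness, the maximum is attained.

The derivative of $I(f^\star,\cdot)$ in $c_b$ is $2c_b-2\sum_{t\in b}\int\nu_t|g_t|$. It is nonpositive at $c_b=0$ and positive at $c_b=1$, so it vanishes at the optimum. This proves the identity for $c_b$. Since $g_tf_t^\star=g_t^2+c_b|g_t|$, it follows that $\sum_t\int\nu_tg_tf^\star_t=I^\star$.

For $f\in\mathcal F$, the derivative of the objective at $f^\star$ in the direction $f-f^\star$ is nonpositive. Hence

$$
J(f)-\frac1\lambda\sum_t\int\nu_tg_tf_t\ \le\ J(f^\star)-\frac{I^\star}\lambda=M_\lambda-\frac{I^\star}{2\lambda}.
$$

For the true $f$, the left side is $J(f)-\mathbb E[\widehat J_\lambda]$. Applying the inequality also to $-f$ finishes the proof. ∎

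### A.2 Proof of Lemma 2

Let $\phi_t(x)=\mathbb E[g_t(\theta_t)r_t\mid x_t=x]$, so that $|\phi_t|\le\int\nu_t|g_t|$. Write $S=S_1+S_2$ with

$$
S_1=\sum_t\big(g_t(\theta_t)r_t-\phi_t(x_t)\big),\qquad S_2=\sum_t\big(\phi_t(x_t)-\mathbb E\phi_t(x_t)\big).
$$

For $|y|\le1$ we have $e^y\le1+y+y^2$. Conditioning successively on the history up to $x_t$ gives, for $|\eta|\le1$,

$$
\mathbb Ee^{\eta S_1}\le\exp\Big(\eta^2\sum_t\int\nu_tg_t^2\Big).
$$

For $S_2$, number the blocks chronologically and set $Y_b=\sum_{t\in b}\phi_t(x_t)$. Lemma 1 gives $|Y_b|\le c_b$. Let $a_0=1$ and $a_i=2^{1-i}$ for $i\ge1$, so that $\sum_ia_i=3$.

For $i\ge1$, there are $i-1$ full blocks between blocks $b$ and $b+i$. By Assumption 2, each of them halves the oscillation of a conditional expectation. So, for all $i\ge0$, the conditional mean of $Y_{b+i}$ given the states through block $b$ ranges over an interval of length at most $2a_ic_{b+i}$.

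The $b$-th increment of the Doob martingale of $S_2$ therefore lies, conditionally on the earlier blocks, in an interval of length at most $2\sum_ia_ic_{b+i}$. By Young's convolution inequality, the squares of these lengths sum to at most $36\sum_bc_b^2$. Hoeffding's lemma yields

$$
\mathbb Ee^{\eta S_2}\le\exp\Big(\tfrac92\eta^2\sum_bc_b^2\Big).
$$

Take $\eta=\pm2/3$ and apply Cauchy–Schwarz:

$$
\mathbb Ee^{\pm S/3}\le\exp\Big(\tfrac29\sum_t\int\nu_tg_t^2+\sum_bc_b^2\Big)\le e^{I^\star}.\qquad∎
$$

### A.3 Proofs of Theorem 1 and Corollary 1

By Lemma 2 and Markov's inequality, each of $\pm S\le3(I^\star+\ell)$ holds with probability at least $1-\delta$. The bound in Lemma 1 is nonnegative, so $I^\star/(2\lambda)\le M_\lambda$. The error in the corresponding direction is thus at most

$$
M_\lambda-\frac{I^\star}{2\lambda}+\frac{3(I^\star+\ell)}\lambda\le6M_\lambda+\frac{3\ell}\lambda=6\Omega_\lambda .
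$$

The function $\Omega$ is finite, concave and nondecreasing, and $M_\lambda=\sup_{i\ge0}\{\Omega(i)-i/(2\lambda)\}$. Taking $i=\ell$ gives $\Omega_\lambda\ge\Omega(\ell)$. Let $y\ge0$ be a supergradient of $\Omega$ at $\ell$. For $1/(2\lambda)>y$ we have $\Omega_\lambda\le\Omega(\ell)+(1/(2\lambda)-y)\ell$. Letting $1/(2\lambda)\downarrow y$ proves Theorem 1.

For the corollary, consider the two summands of $h_t$ in the squared norm $\sum_t\int\nu_t(\cdot)^2$. The first has squared norm at most $B$, by (3) and $\omega\le1$. The second has squared norm at most $1/C_\omega\le B$. Hence $\sum_t\int\nu_th_t^2\le4B$. By Cauchy–Schwarz,

$$
\sum_t\int\nu_th_tf_t\le\sum_t\int\nu_th_t(|f_t|-c_b)_++\sum_bc_b\sum_{t\in b}\int\nu_th_t\le\sqrt{4(m+1)B\,I(f,c)} .
$$

So $M_\lambda\le2(m+1)B\lambda$, and the stated $\lambda$ gives $\Omega_\lambda\le2\sqrt{(m+1)B\ell}$. ∎

### A.4 Proof of Lemma 3

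Let $I(f,c)\le\ell$, and fix $s$ and $v$. Set $A=\{|f_T|\ge v\}$, $y_t=(v-L(T-t))_+$, $D_t=d_p(\nu_s\|\nu_t)$ and $q=p/(p-1)$. On $A$ we have $|f_t|\ge y_t$, and (2) gives $\nu_t(A)\ge\nu_s(A)^q/D_t$. Therefore

$$
\ell\ \ge\ \nu_s(A)^q\sum_t\Big(\frac{c_b^2}m+\frac{(y_t-c_b)_+^2}{D_t}\Big)\ \ge\ \nu_s(A)^q\sum_t\frac{y_t^2}{m+D_t}=\nu_s(A)^qN_s(v),
$$

where the second step is Cauchy–Schwarz. The first claim follows from

$$
\int\nu_sf_s\le L(s-T)+\int_0^1\nu_s(|f_T|\ge v)\,dv .
$$

Under the additional hypotheses, $N_s(v)\ge v^3/(3L(m+D))$. With $v_0=(3L(m+D)\ell)^{1/3}$, the integral is at most

$$
v_0+\int_{v_0}^\infty(v_0/v)^{3/q}dv=\frac{3(p-1)}{2p-3}\,v_0.\qquad∎
$$

### A.5 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, take $f\in\mathcal F$ and $c$ with $I(f,c)\le\ell$. For $t\le T$, set

$$
g_t=\operatorname{sign}(f_t)(|f_t|-c_b)_+,\qquad\phi_t=(f_t-g_t)/c_b\in[-1,1],
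$$

with $\phi_t=0$ if $c_b=0$.

We define two MDPs, indexed by $\pm$, in which the policy $\pi_\theta$ plays the action $\theta$.

- The state lies in $\{-1,1\}$. It is drawn independently at the start of each block, with mean $\pm c_b/4$, and stays constant within the block.
- The reward lies in $\{-1,1\}$. Its mean is $x_t\phi_t(\theta_t)/2\pm g_t(\theta_t)/8$ for $t\le T$, and $\pm f_t(\theta_t)/8$ for $t>T$.

The conditional means given $\theta_t$ are $\pm f/8\in\mathcal F$, so Assumption 1 holds and the returns are $\pm J(f)/8$. Assumption 2 holds because $t$ and $t+m$ lie in different blocks.

Two laws on $\{-1,1\}$ with means $\mu,\mu'$ have $\mathrm{KL}\le\chi^2=(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule, the two observed trajectories satisfy

$$
\mathrm{KL}\le\frac4{15}\sum_bc_b^2+\frac4{39}\sum_t\int\nu_tg_t^2<\frac\ell3\le\log\frac1{4\delta},
$$

where the last step uses $\delta\le1/8$.

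Suppose a penalty $W<J(f)/8$ were achievable. Then the sign of $\widetilde J$ would be a test with both errors at most $\delta$. Bretagnolle–Huber would give $2\delta\ge\frac12e^{-\mathrm{KL}}>2\delta$, a contradiction. Taking the supremum over $(f,c)$ proves the claim. ∎

### A.6 Proof of Theorem 3(a)

By Theorem 2, it suffices to estimate $\Omega(\ell)$. Implicit constants depend only on $k$. Let $w=dP/dQ$, let $q=2+1/k$ be the exponent conjugate to $p$, and set $v=(L^{1/k}m\ell)^{1/q}$. Note that $v\to0$ and $v/L\to\infty$.

**Upper bound.** Let $I(f,c)\le\ell$. At most $m\ell/v^2=(v/L)^{1/k}$ times $t$ have $c_b>v$.

Fix $s$ and write $u=|f_s(\theta)|$. Suppose $u\ge Cv$, where $C$ is a large constant depending on $k$. Put $H=(u/2L)^{1/k}$, which is at least $2\beta$ for small $L$.

For each integer $h\in[\beta,H]$, the times $s-h,\dots,s-kh$ lie in $[1,T]$. A $k$-th difference with step $h$ is a sum of $h^k$ ordinary $k$-th differences, so

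$$
\Big|\sum_{i=0}^k(-1)^i\binom ki f_{s-ih}(\theta)\Big|\le Lh^k\le\frac u2 .
$$

Hence $|f_{s-ih}(\theta)|\ge2^{-k-1}u$ for some $i\in\{1,\dots,k\}$.

There are at least $H/2$ choices of $h$, and each time arises from at most $k$ of them. So at least $H/(2k)$ past times satisfy this bound. For $C$ large, at least half of them have $c_b\le v\le2^{-k-2}u$. Thus

$$
\sum_{t\le T}(|f_t(\theta)|-c_b)_+^2\gtrsim Hu^2\gtrsim u^qL^{-1/k}.
$$

Integrating gives $\mathbb E_Q[u^q\mathbf 1\{u\ge Cv\}]\lesssim L^{1/k}\ell$. By (2),

$$
\mathbb E_P[f_s]\lesssim v+(d_pL^{1/k}\ell)^{1/q}.
$$

Summing over $s$ with weights $\gamma_s$ gives the upper bound.

**Lower bound.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Given $u(\theta)\in(0,1]$, set

$$
n=\big(\|\chi^{(k)}\|_\infty\,u/L\big)^{1/k},\qquad f_t=u\,\chi\big((t-T)/n\big).
$$

Then $f\in\mathcal F$. If $n\ge\max\{2\beta,m\}$ for all $\theta$, then $J(f)=\Gamma\,\mathbb E_P[u]$, and $f_t(\theta)$ is nonzero on at most $2n$ past times and $2n/m$ blocks. In both choices below, $u\to0$ and $n\to\infty$ uniformly, so these conditions hold for small $L$.

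First take $u$ constant, with $c_b=u$ on those blocks and $c_b=0$ elsewhere. Then $I\lesssim u^qL^{-1/k}/m$. Some $u\asymp v$ is therefore feasible, and $\Omega(\ell)\gtrsim\Gamma v$.

Next take $c=0$ and $u=y\tilde w^{p-1}$, where $\tilde w$ is $w$ clipped to $[1/N,N]$. Then $I\lesssim y^qL^{-1/k}\mathbb E_Q[\tilde w^p]$. Choosing $y$ so that this bound equals $\ell$ gives

$$
\Omega(\ell)\gtrsim\Gamma\,(L^{1/k}\ell)^{1/q}\ \frac{\mathbb E_Q[w\tilde w^{p-1}]}{(\mathbb E_Q[\tilde w^p])^{1/q}} .
$$

The numerator is at least $\mathbb E_Q[\tilde w^p]-N^{-p}$. As $N\to\infty$, the lower limit of the fraction is thus at least $(\mathbb E_Q[w^p])^{1/p}=d_p^{1/q}$, whether this is finite or not. The two choices together prove both assertions. ∎

### A.7 Proof of Theorem 3(b)

We have $|J/\Gamma-\mathbb E_P[f_T]|\le L\beta=o(L^{1/3})$, so we may take $\mathbb E_P[f_T]$ as the target. Write $d=d_{3/2}(P\|Q)$, so that $\mathbb E_Q[w^{3/2}]=\sqrt d$. Set

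$$
y=(3Lz^2/\sqrt d)^{1/3},\qquad\lambda=y^2/(2L),\qquad g_t=(u-L(T-t))_+,
$$

where $u(\theta)$ is the largest number in $[0,1]$ for which $\sum_{t\le T}g_t\le\lambda w$.

Since $T\ge1/L$, comparison with an integral gives, for $i=1,2,3$,

$$
\frac{u^{i+1}}{(i+1)L}\le\sum_tg_t^i\le\frac{u^{i+1}}{(i+1)L}+u^i. \tag{5}
$$

The case $i=1$ yields $\min\{1,y\sqrt w-L\}\le u\le y\sqrt w$. So $u/y\to\sqrt w$ pointwise, and dominated convergence gives

$$
\mathbb E_P[u]\sim y\sqrt d=(3Lz^2d)^{1/3},\qquad V:=\sum_t\mathbb E_Q[g_t^2]\to z^2,\qquad\sum_t\mathbb E_Q[g_t^3]\to0. \tag{6}
$$

**Upper bound.** Use the estimator $\lambda^{-1}\sum_tg_t(\theta_t)r_t$. The deficit $w-\lambda^{-1}\sum_tg_t$ is nonnegative and vanishes unless $u=1$. The absolute bias is therefore at most

$$
\mathbb E_Q\Big[\Big(w-\frac1\lambda\sum_tg_t\Big)u+\frac1\lambda\sum_tg_t\,L(T-t)\Big]=\mathbb E_P[u]-\frac V\lambda .
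$$

With one state, the terms $g_t(\theta_t)r_t$ are independent, with total variance at most $V$. Fix $\eta>0$. By (6) and Lindeberg's bound, for small $L$ their centered sum exceeds $z^2+\eta$ with probability at most $\delta$, uniformly over environments. The same holds for its negative.

The penalty $\mathbb E_P[u]+(z^2+\eta-V)/\lambda$ is thus achievable. Since $1/\lambda=O(y)$ and $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Fix $a\in(0,1)$. Take rewards in $\{-1,1\}$ with means $\pm ag_t$ for $t\le T$ and $\pm au$ afterwards. Half the log-likelihood ratio between these two environments is $\sum_t\operatorname{artanh}(ag_t(\theta_t))\,r_t$. By (6) and Lindeberg's bound, it converges in law to $\mathcal N(\pm a^2z^2,a^2z^2)$.

The average error of the best test therefore tends to $\Pr(\mathcal N(0,1)>az)>\delta$. As in A.5, no penalty below $a\,\mathbb E_P[u]$ is achievable for small $L$. Let $a\uparrow1$. ∎

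### A.8 Proof of Proposition 1

Divide the estimator and the target by $\Gamma$. Both claims are immediate along sequences where $\varepsilon$ stays away from 0, so assume $\varepsilon\to0$ and $\varepsilon\le1/2$. We test the estimator on four families of environments, all with rewards in $\{-1,1\}$.

1. Past means $0$ and future means $\pm L$ produce identically distributed data. Hence $\varepsilon\ge L$.
2. Means that are constant in time give $\mathbb E_Q|\phi\sum_ta_t-w|\le\varepsilon$. So $\sum_ta_t\ne0$, and we may rescale to $\sum_ta_t=1$. Then $|\mathbb E_Q[\phi]|\le3/2$.
3. Means equal to $0$ give $\|a\|_2\|\phi\|_{L^2(Q)}\le\varepsilon$.
4. Past means $(2\varepsilon-L(T-t))_+$ and future means $2\varepsilon$ force the expectation of the estimator to be at least $\varepsilon$. By Cauchy–Schwarz, (5) and item 1,

$$
\varepsilon\le\tfrac32\|a\|_2\Big(\frac{8\varepsilon^3}{3L}+4\varepsilon^2\Big)^{1/2}\le4\|a\|_2\,(\varepsilon^3/L)^{1/2}.
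$$

Items 3 and 4 give $\|\phi\|_{L^2(Q)}\le4(\varepsilon^3/L)^{1/2}$. With item 2, every measurable $\xi$ with values in $[0,1]$ satisfies

$$
\mathbb E_P[\xi]\le\varepsilon+4(\varepsilon^3/L)^{1/2}\,\|\xi\|_{L^2(Q)}.
$$

Taking $\xi=\min\{w,N\}/N$ yields $\liminf16\varepsilon^3/L\ge\mathbb E_Q[\min\{w,N\}^2]$. Letting $N\to\infty$ proves the first claim.

In the Gaussian case, let $\xi$ be the indicator of a half-line of $P$-probability $2\varepsilon$. Its $Q$-probability is $\varepsilon^{\sigma^2+o(1)}$. The inequality gives $L\le\varepsilon^{1+\sigma^2+o(1)}$, which is the second claim. ∎
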